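# Characterizing Pseudo-Label Recovery for Single-Positive Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), each training example reveals one of its relevant labels, and many methods fill in the others with pseudo-labels. Existing theory asks when a classifier can be learned from such data. This paper asks when the pseudo-labels themselves can be correct. We introduce the *completion dimension* $d$ of a hypothesis class and prove that accurate pseudo-labels can be generated if and only if $d$ is finite. This can hold even for classes that are not learnable under full supervision. For a fixed label space and annotator bias, the minimax number of wrongly completed examples among $n$ is linear in $n$ if $d=\infty$. Otherwise it is $O(d\log(e+n/d))$, which is optimal in the worst case. We also determine the worst-case cost of annotator bias, up to factors polynomial in the number of labels $c$ and in $\log(1/\tau)$, where $\tau$ is the minimum positive label sampling probability. The cost is $((1-\tau)/\tau)^{c-1}$, even with at most two positive labels per example, whereas it is polynomial in $c$ for a uniform annotator.

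## 1. Introduction

Multi-label learning (MLL) associates each instance with a set of relevant labels. Exhaustive annotation is expensive, so single-positive multi-label learning (SPMLL) keeps one relevant label per example (Cole et al., 2021). A common strategy is to generate pseudo-labels for the unannotated entries and then train as if the data were fully labeled (Xu et al., 2022; Zhou et al., 2022). Completing the annotations can also be a goal in itself, as in the re-labeling of ImageNet (Yun et al., 2021).

Liu et al. (2023) studied this strategy through the unreliability degree of the pseudo-labels and the minimum positive label sampling probability $\tau$. They also proposed MIME, whose pseudo-labels are intended to approach the true labels. Their learnability statements assume finite Natarajan dimension, and their identifiability argument assumes that the model's posterior already favors each true positive label. This leaves a basic question:

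*For which hypothesis classes can any method generate pseudo-labels that converge to the true labels?*

Learnability is not the answer, because a generator sees one positive label of every instance that it must complete. Consider all functions with values in $\{\{1\},\{2\}\}$ on an infinite domain. This class is not learnable, yet its annotations are already complete. Now add one hypothesis, the constant $\{1,2\}$. Recovery becomes impossible, since randomness in the target cannot be distinguished from randomness in the annotator. We show that this kind of obstruction and one other account for every failure. The contributions are as follows:

- We characterize pseudo-label recovery by a new combinatorial dimension. The number of errors is either $O(\log n)$ or $\Omega(n)$, with no rate in between.
- We give a generator, DUEL, with optimal worst-case dependence on the dimension and the sample size.
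- We show that any fixed annotator bias makes the worst-case cost exponential in the number of labels, and we determine the base of the exponential.

## 2. Related Work

Under full supervision, label sets can be treated as classes. Learnability is then characterized by the Natarajan dimension for finitely many classes (Natarajan, 1989) and by the DS dimension in general (Brukhim et al., 2022). Pabbaraju (2026) determined the optimal sample complexity. These dimensions can be infinite for the classes covered by our upper bound.

With one positive label per example, Cohen et al. (2024) obtain precision and recall guarantees for finite classes and uniform annotators. Hanneke et al. (2026) characterize when one correct label can be predicted on a new instance. Our task is complementary: one correct label is given, and the others must be found.

Recovering the labels of the training sample has also been studied. Cabannes et al. (2021) disambiguate partial labels under assumptions on the data distribution. Wu et al. (2023) study online prediction of clean labels through set-valued noise channels, using pairwise tests and a Hellinger gap between the channels. In our problem the relevant gap is between mixtures of channels, and it must be derived from the structure of the class.

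Two earlier techniques enter the proofs. Lemma 5.2 adapts the method of counting shattered sets that Alon et al. (2021, Theorem 12) use to disambiguate partial concept classes. Hanneke et al. (2026) use a related counting argument, with shattering by families of label sets. Here the argument is run on two version spaces at once. The Hellinger tests and the tournament rule come from Le Cam (1973) and Birgé (2006).

## 3. Preliminaries

### 3.1. Multi-Label Learning

Let $c\ge2$, let $\mathcal Y$ be the collection of nonempty subsets of $[c]$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. Write $k$ for the largest size of a label set used by $\mathcal H$. Logarithms are natural.

We say that $\mathcal H$ *realizes* families $\mathcal A_1,\dots,\mathcal A_m\subseteq\mathcal Y$ on $x_1,\dots,x_m$ if, for every choice of $Y_i\in\mathcal A_i$, some $h\in\mathcal H$ has $h(x_i)=Y_i$ for all $i$. The Natarajan dimension $d_N$ is the supremum of the $m$ for which some $m$ two-member families are realized.

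### 3.2. Single-Positive Multi-Label Learning

For $\lambda\ge1$, let $Q_\lambda(Y)$ be the set of distributions $q$ supported on $Y$ with $q(j)\le\lambda q(j')$ for all $j,j'\in Y$. The instances $x_1,\dots,x_n$ are arbitrary, and the target $h\in\mathcal H$ is unknown. An annotator of *bias* $\lambda$ independently draws $\gamma_i$ from an unknown distribution $q(\cdot\mid x_i)\in Q_\lambda(h(x_i))$.

The case $\lambda=1$ is the uniform annotator used in SPMLL benchmarks. If every positive label has sampling probability at least $\tau\in(0,1/2]$, as in Liu et al. (2023), then the annotator has bias
$$\lambda=(1-\tau)/\tau .$$
For $k\le2$ the two conditions are equivalent.

A *generator* knows $\mathcal H$ and $\lambda$, observes $(x_i,\gamma_i)_{i\le n}$, and outputs label sets $l_1,\dots,l_n$, possibly at random. Its loss is
$$\mathrm{Err}=|\{i:l_i\ne h(x_i)\}|.$$
Thus $\mathrm{Err}/n$ is an instance-averaged counterpart of the unreliability degree. For every classifier, the empirical Hamming losses on the pseudo-labels and on the true labels differ by at most $\mathrm{Err}/n$.

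Let $M_\lambda(\mathcal H,n)$ be the minimax value of $\mathbb E[\mathrm{Err}]$. The worst case is over targets, annotators of bias $\lambda$, and sequences of at most $n$ instances.

## 4. Pseudo-Label Recovery for SPMLL

This section first gives the condition under which recovery is possible, and then determines the cost of annotator bias.

### 4.1. Finite Completion Dimension Condition

An *overlap pair* is a family $\{Y,Y'\}$ with $Y\ne Y'$ and $Y\cap Y'\neq\emptyset$. A *twin pair* $(\mathcal A,\mathcal B)$ consists of two partitions of the same nonempty subset of $[c]$ that have no block in common.

**Definition 4.1.** (Completion Dimension) A sequence $x_1,\dots,x_m$ is *overlap-shattered* if $\mathcal H$ realizes $m$ overlap pairs on it. It is *twin-shattered* if there are twin pairs $(\mathcal A_i,\mathcal B_i)$ such that $\mathcal H$ realizes both $\mathcal A_1,\dots,\mathcal A_m$ and $\mathcal B_1,\dots,\mathcal B_m$ on it. The *completion dimension* $d$ is the supremum of the lengths of sequences shattered in either sense.

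Twin shattering does not require any hypothesis to mix the two sides. The enlarged class in the introduction overlap-shatters no two instances, but it twin-shatters every sequence of distinct instances, with $\mathcal A_i=\{\{1\},\{2\}\}$ and $\mathcal B_i=\{\{1,2\}\}$.

In a twin pair, at least one side has two or more blocks, so $d\le2d_N$. There is no converse bound. Take $r\ge2$ object labels, each with its own attribute label. Let each instance contain one object, chosen by an arbitrary function, and let each object's attribute be governed by a class of VC dimension $v$. No twin pair can be formed from these label sets, and $d\le rv$. On an infinite domain, however, $d_N=\infty$.

**Theorem 4.2.** *For every class and every $\lambda\ge1$,*
$$M_\lambda(\mathcal H,n)\ge\frac{\min\{n,d\}}{2k}.$$
*If $d=\infty$, then for every generator and every $n$, some target and some distribution of i.i.d. instances give $\mathbb E[\mathrm{Err}]\ge n/(4k)$. Both bounds hold with the uniform annotator.*

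The proof is in Appendix A.1. For the converse, define
$$K=K(c,\lambda)=\sum_{m=1}^{c}\sum_{t=0}^{m-1}\lambda^t .$$

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Suppose $1\le d<\infty$. For all instances, targets, annotators of bias $\lambda$, and $\delta\in(0,1)$, Algorithm 1 satisfies*
$$\mathrm{Err}\le CK\Big(c^3\log^2(c\lambda)\;d\log\big(e+\tfrac nd\big)+\log\tfrac1\delta\Big)$$
*with probability at least $1-\delta$. If $d=0$, it makes no errors.*

The proof is in Appendix A.5. Integrating the tail bound gives the characterization.

**Corollary 4.4.** *The following are equivalent:*

1. *The completion dimension is finite.*
2. *$M_\lambda(\mathcal H,n)=o(n)$ for some $\lambda\ge1$.*
3. *$M_\lambda(\mathcal H,n)=O(\log n)$ for every $\lambda\ge1$.*

*The same equivalence holds for i.i.d. instances from a worst-case distribution.*

The characterization also holds under the sampling probability condition for any $0<\tau\le1/k$, since the uniform annotator satisfies that condition.

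### 4.2. The Cost of Annotator Bias

Bias does not affect whether recovery is possible, but it strongly affects the cost. For $\lambda=1$ we have $K=c(c+1)/2$. For $\lambda>1$,
$$\lambda^{c-1}\le K\le\lambda^{c-1}\Big(\frac{\lambda}{\lambda-1}\Big)^2 .$$
The next theorem shows that the factor $K$ and the logarithm are both necessary.

**Theorem 4.5.** *There is an absolute constant $c_0>0$ with the following property. For every $c\ge2$ and $d\ge1$, some class with $k=2$ and completion dimension $d$ satisfies, for all $n$ and $\lambda$,*
$$M_\lambda(\mathcal H,n)\ge c_0\min\Big\{n,\;Kd\log\Big(e+\frac n{Kd}\Big)\Big\}.$$
*This holds even if the annotator depends only on the label set and is known to the generator.*

The proof is in Appendix A.6. For fixed $c,\lambda$ and $n\ge d$, the worst case over classes of dimension $d$ is therefore $\Theta(d\log(e+n/d))$. At $\tau=1/3$, a class of dimension one can force a constant fraction of wrong pseudo-labels until $n$ is of order $2^c$.

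This exponential cost does not appear in bounds based on $d_N$. Let $F$ be the set of patterns of $\mathcal H$ on the sample. A pattern that omits $t$ true positive labels contains all the annotations with probability at most $e^{-\tau t}$. The consistent pattern with the fewest positives has no more false positives than omissions. It therefore has $\mathrm{Err}\le2\tau^{-1}\log(|F|/\delta)$ with probability at least $1-\delta$, and Natarajan's lemma gives $|F|\le(n4^c)^{d_N}$.

## 5. The DUEL Approach

DUEL, a Disagreement-based toUrnament for pseudo-labEL generation, compares candidate completions in pairs. Fix the instances and write
$$F=\{(h(x_1),\dots,h(x_n)):h\in\mathcal H\},\qquad D(f,g)=\{i:f_i\ne g_i\}.$$
The set $F$ may have size exponential in $n$, so a union bound over candidates fails. Instead, we arrange for many pairs of candidates to share the same test.

**Definition 5.1.** (Template) A pair $(P,P')$ of subfamilies of $\mathcal Y$ is *separated* if each family consists of pairwise disjoint sets and no twin pair has $\mathcal A\subseteq P$ and $\mathcal B\subseteq P'$. A *template* on $T\subseteq[n]$ is a sequence $(P_i,P_i')_{i\in T}$ of separated pairs. It *covers* $(f,g)$ if $f_i\in P_i$ and $g_i\in P_i'$ for all $i\in T$.

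Assume $1\le d<\infty$, and set
$$W=(c+1)^{2c},\qquad w=\log(eW),\qquad u(m)=w+\log\max\{1,m/d\}.$$

**Lemma 5.2.** *For every $T\subseteq[n]$ there is a collection $\mathcal T_T$ of at most $\exp(6cd\,u(|T|)^2)$ templates such that every pair in $F\times F$ is covered by one of them.*

The proof is in Appendix A.2. Each separated pair yields a score that distinguishes its two sides.

**Lemma 5.3.** *Let $(P,P')$ be separated, with $P\setminus P'$ and $P'\setminus P$ nonempty. There is a function $\varphi=\varphi_{P,P'}:[c]\to\mathbb R$ such that*
$$\mathbb E_{\gamma\sim q}\,e^{\varphi(\gamma)}\le e^{-1/(3K)}\quad\text{for all }Y\in P\setminus P',\ q\in Q_\lambda(Y),$$
$$\mathbb E_{\gamma\sim q}\,e^{-\varphi(\gamma)}\le e^{-1/(3K)}\quad\text{for all }Y\in P'\setminus P,\ q\in Q_\lambda(Y).$$

The proof is in Appendix A.3. The collections $\mathcal T_T$, the scores, and a linear order on $F$ are all fixed without looking at the annotations.

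> **Algorithm 1** DUEL Algorithm
>
> **Input:** The training set $(x_i,\gamma_i)_{i\le n}$, the class $\mathcal H$ and the bias $\lambda$.
>
> 1. Form $V=\{f\in F:\gamma_i\in f_i\text{ for all }i\}$. If $|V|=1$, return its member.
> 2. For each pair $f<g$ in $V$, put $D=D(f,g)$ and choose a template in $\mathcal T_D$ covering $(f,g)$. Declare that $f$ *beats* $g$ if $\sum_{i\in D}\varphi_{P_i,P_i'}(\gamma_i)\le0$, and that $g$ beats $f$ otherwise.
> 3. For each $f\in V$, let $\rho(f)$ be the largest $|D(f,g)|$ over the $g\in V$ that beat $f$, or $0$ if there is none.
>
> **Output:** A pattern in $V$ minimizing $\rho$.

The scores in Step 2 are well defined. For $i\in D$, the sets $f_i$ and $g_i$ are distinct and both contain $\gamma_i$. Disjointness within each family then gives
$$f_i\in P_i\setminus P_i',\qquad g_i\in P_i'\setminus P_i. \tag{1}$$

Templates on all of $[n]$ would give an error bound of order $\log^2n$. Building them only on the disagreement set saves a logarithm, because few disagreement sets can occur.

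**Lemma 5.4.** *For $f\in F$, let $\mathcal D_f=\{D(f,g):g\in F,\ f_i\cap g_i\ne\emptyset\text{ for all }i\}$. For an absolute constant $C$,*
$$\log|\mathcal D_f|\le C\,c^3\log^2(c)\;d\log(e+n/d).$$

The proof is in Appendix A.4.

## 6. Conclusion

Accurate pseudo-labels can be generated from single positive labels exactly when the completion dimension is finite, a condition strictly weaker than learnability. The worst-case error count is logarithmic in the sample size, and annotator bias changes its dependence on the number of labels from polynomial to exponential. These results are statistical: DUEL need not be computationally efficient, and it uses an upper bound on the bias. A gap polynomial in $c$ and $\log\lambda$ remains between the upper and lower bounds.

## A. Appendix

### A.1. Proof of Theorem 4.2

Subsequences of shattered sequences are shattered, so there is a shattered sequence of length $\min\{n,d\}$. We use the uniform annotator and a random target.

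*Overlap case.* Draw $h(x_i)$ independently from $\{Y_i,Y_i'\}$, with probabilities proportional to size. Every possible value of $(h(x_i),\gamma_i)$ then has probability $1/(|Y_i|+|Y_i'|)$. The event $\gamma_i\in Y_i\cap Y_i'$ has probability at least $1/k$. On this event, the two label sets are equally likely given all the data. Hence $l_i$ is wrong with probability at least $1/(2k)$.

*Twin case.* Let $\mathcal A_i$ and $\mathcal B_i$ partition $U_i$. Toss one fair coin to choose between the sides $\mathcal A$ and $\mathcal B$. Then draw each $h(x_i)$ independently from the chosen partition, with probabilities proportional to size. On either side, the $\gamma_i$ are independent and uniform on $U_i$, so the data are independent of the coin. The blocks of $\mathcal A_i$ and $\mathcal B_i$ containing $\gamma_i$ are different. Hence $l_i$ is wrong with probability at least $1/2$.

Summing over $i$ proves the first claim.

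For the second claim, take a shattered sequence of length $n^2$. Its instances are distinct, because at each position some realized family has at least two members. Use the same random target, and sample instances uniformly from the sequence. With probability at least $1/2$, the $n$ draws are distinct. Conditionally on any such draws, the argument above gives at least $n/(2k)$ expected errors. ∎

### A.2. Proof of Lemma 5.2

Identify $T$ with $[m]$, and write $u=u(m)$. With $z=d/(W\max\{m,d\})\le1$, every real $E\ge d$ satisfies
$$\sum_{s\le E}\binom ms W^s\le z^{-E}(1+zW)^m\le e^{E(u-1)+d}\le e^{Eu}. \tag{2}$$
There are at most $4^c\le W$ pairs of label sets. There are at most $W$ twin pairs, since a partition of a subset of $[c]$ can be encoded by a map $[c]\to\{0,\dots,c\}$.

**Two counts.** Let $G,G'\subseteq F|_T$ and $1\le i\le m+1$.

- Let $a_i(G)$ count the structures $(S,(\mathcal A_t)_{t\in S})$ with $S\subseteq\{i,\dots,m\}$, each $\mathcal A_t$ an overlap pair, and $\prod_t\mathcal A_t\subseteq G|_S$.
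- Let $b_i(G,G')$ count the structures $(S,(\mathcal A_t,\mathcal B_t)_{t\in S})$ with $S\subseteq\{i,\dots,m\}$, each $(\mathcal A_t,\mathcal B_t)$ a twin pair, $\prod_t\mathcal A_t\subseteq G|_S$, and $\prod_t\mathcal B_t\subseteq G'|_S$.

The structure with $S=\emptyset$ is counted exactly when the arguments are nonempty. Neither count increases when $i$ grows or an argument shrinks. Every counted $S$ has size at most $d$, so both counts are at most $e^{du}$ by (2).

At coordinate $i\le m$, write $G[Y]=\{f\in G:f_i=Y\}$. For an overlap pair $\{Y,Y'\}$,
$$a_{i+1}(G[Y])+a_{i+1}(G[Y'])\le a_i(G). \tag{3}$$
Indeed, every structure counted on the left is counted on the right. If it is counted twice on the left, then its extension by $\{Y,Y'\}$ at coordinate $i$ is also counted on the right.

For a twin pair $(\mathcal A,\mathcal B)$, put $r=|\mathcal A|+|\mathcal B|$, so that $3\le r\le2c$. Then
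$$\sum_{Y\in\mathcal A}b_{i+1}(G[Y],G')+\sum_{Y\in\mathcal B}b_{i+1}(G,G'[Y])\le(r-1)\,b_i(G,G'). \tag{4}$$
Again, every structure on the left is counted by $b_i(G,G')$. If it occurs in all $r$ terms, then its extension by $(\mathcal A,\mathcal B)$ at coordinate $i$ is also counted by $b_i(G,G')$.

**Building a template.** Put $\theta=1-1/(2c)$. Given $(f,g)$, start with $G=G'=F|_T$ and process $i=1,\dots,m$. At step $i$, define
$$P=\{Y:\ a_{i+1}(G[Y])>\theta a_i(G),\ \ b_{i+1}(G[Y],G')>\theta b_i(G,G')\},$$
$$P'=\{Y:\ a_{i+1}(G'[Y])>\theta a_i(G'),\ \ b_{i+1}(G,G'[Y])>\theta b_i(G,G')\}.$$
Since $2\theta\ge1$, inequality (3) shows that neither family contains an overlap pair. Since $r\theta\ge r-1$, inequality (4) excludes a twin pair. Thus $(P,P')$ is separated.

If $f_i\in P$ and $g_i\in P'$, set $(P_i,P_i')=(P,P')$ and leave $G,G'$ unchanged. Otherwise call the step *exceptional*, set $(P_i,P_i')=(\{f_i\},\{g_i\})$, and replace $G,G'$ by $G[f_i],G'[g_i]$. A pair of one-member families is always separated, so the result is a template covering $(f,g)$.

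**Counting the templates.** Consider the product $a_i(G)\,a_i(G')\,b_i(G,G')$. It starts at no more than $e^{3du}$ and never increases. It stays at least $1$, since $f|_T\in G$ and $g|_T\in G'$ throughout. Each exceptional step multiplies it by at most $\theta\le e^{-1/(2c)}$. Hence there are at most $E=6cdu$ exceptional steps.

The positions of these steps and the values $(f_i,g_i)$ at them determine the whole run. By (2), at most $e^{6cdu^2}$ templates arise. ∎

### A.3. Proof of Lemma 5.3

Let $R=P\setminus P'$ and $R'=P'\setminus P$. Let $\mathcal C$ and $\mathcal C'$ be the convex hulls of $\bigcup_{Y\in R}Q_\lambda(Y)$ and $\bigcup_{Y\in R'}Q_\lambda(Y)$. Both are compact. Fix $p\in\mathcal C$ and $p'\in\mathcal C'$, and put
$$s_j=\max\{\sqrt{p_j},\sqrt{p_j'}\},\qquad\Delta_j=\big|\sqrt{p_j}-\sqrt{p_j'}\big|.$$

Form a graph on the labels covered by $R\cup R'$, joining two labels when they lie in a common member. Call a label *one-sided* if only one of $R,R'$ covers it. Every connected component contains a one-sided label. Otherwise the members of $R$ and of $R'$ inside that component would form a twin pair.

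A one-sided label has $s_j=\Delta_j$. If $j,j'$ lie in a common member of $R$, then $p_j\le\lambda p_{j'}$, because the members of $R$ are disjoint. Therefore
$$s_j\le\sqrt{p_j}+\Delta_j\le\sqrt\lambda\,s_{j'}+\Delta_j .$$
For a common member of $R'$, the same bound on $s_j$ follows by using $p'$.

Let $r(j)$ be the graph distance from $j$ to the nearest one-sided label. Iterating along a shortest path and applying Cauchy–Schwarz gives
$$s_j^2\le\Big(\sum_{t=0}^{r(j)}\lambda^t\Big)\|\Delta\|_2^2 .$$
When the labels are sorted by distance, the $m$-th has distance at most $m-1$. Summing over labels gives $1\le\sum_js_j^2\le K\|\Delta\|_2^2$. Hence
$$2\sum_j\sqrt{p_jp_j'}=2-\|\Delta\|_2^2\le2-1/K. \tag{5}$$

Now consider
$$L(\varphi;p,p')=\sum_j\big(p_je^{\varphi(j)}+p_j'e^{-\varphi(j)}\big).$$
This function is continuous, convex in $\varphi\in\mathbb R^c$, and affine in $(p,p')$ on the compact convex set $\mathcal C\times\mathcal C'$. The minimax theorem (Sion, 1958) therefore gives $\inf_\varphi\max_{p,p'}L=\max_{p,p'}\inf_\varphi L$. The inner infimum on the right is the left side of (5).

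Consequently, some $\varphi$ satisfies $A+B\le2-2/(3K)$, where $A=\max_{p\in\mathcal C}\mathbb E_pe^{\varphi}$ and $B=\max_{p'\in\mathcal C'}\mathbb E_{p'}e^{-\varphi}$. Adding a constant to $\varphi$ makes both maxima equal to $\sqrt{AB}\le1-1/(3K)\le e^{-1/(3K)}$. ∎

### A.4. Proof of Lemma 5.4

We use the following implication for $z,A,w\ge1$:
$$z\le A(w+\log z)^2\ \Longrightarrow\ z\le64A(w+\log A)^2. \tag{6}$$
To verify it, use $\log z\le4z^{1/4}$ in the premise to obtain $z^{1/4}\le5w\sqrt A$. Then $\log z\le7w+2\log A$. Substituting this into the premise proves (6).

Suppose $\mathcal D_f$ shatters a set $T$ of size $m$ in the VC sense. Let $g\in F$ intersect $f$ at every coordinate, and take a template in $\mathcal T_T$ covering $(f,g)$. For $i\in T$, the family $P_i'$ contains $g_i$ and has pairwise disjoint members. Thus $g_i=f_i$ if and only if $f_i\in P_i'$.

For fixed $f$, the template therefore determines $D(f,g)\cap T$. It follows that $2^m\le\exp(6cd\,u(m)^2)$. Either $m<d$, or (6) applies with $z=m/d$ and $A=9c$. In both cases,
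$$m\le v:=576\,c\,(w+\log(9c))^2\,d=O(d\,c^3\log^2c).$$
By Sauer's lemma (Sauer, 1972), a set system on $[n]$ of VC dimension at most $v$ has at most $(e\max\{1,n/v\})^v$ members. Since $v\ge d$, the claim follows. ∎

### A.5. Proof of Theorem 4.3

The true pattern $y$ always belongs to $V$. Two different members of $V$ give an overlap-shattered instance, so $V=\{y\}$ when $d=0$. Assume $d\ge1$, and set
$$m_0=\max\Big\{2304\,cK\,\big(w+\log(36cK)\big)^2d,\ \ 6K\log\frac{2|\mathcal D_y|}{\delta}\Big\}.$$
By (6) with $A=36cK$, every $m>m_0$ satisfies
$$6cd\,u(m)^2\le m/(6K). \tag{7}$$

Suppose some $g\in V$ beats $y$, and put $D=D(y,g)$. Then $D\in\mathcal D_y$. By (1), there is a template in $\mathcal T_D$ whose scores are all defined and for which one of the following holds:

- $y_i\in P_i\setminus P_i'$ for all $i\in D$, and $\sum_{i\in D}\varphi_{P_i,P_i'}(\gamma_i)\ge0$;
- $y_i\in P_i'\setminus P_i$ for all $i\in D$, and $\sum_{i\in D}\varphi_{P_i,P_i'}(\gamma_i)\le0$.

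For a fixed set $D$ and a fixed template, independence, Lemma 5.3 and Markov's inequality bound the probability of each event by $e^{-|D|/(3K)}$. Neither $\mathcal D_y$ nor $\mathcal T_D$ depends on the annotations. Lemma 5.2 and (7) therefore give
$$\Pr(\rho(y)>m_0)\le\sum_{D\in\mathcal D_y,\ |D|>m_0}2|\mathcal T_D|\,e^{-|D|/(3K)}\le2|\mathcal D_y|\,e^{-m_0/(6K)}\le\delta .$$

Suppose $\rho(y)\le m_0$. The output $l$ then also has $\rho(l)\le m_0$. If $l\ne y$, one of the two beats the other, so $\mathrm{Err}=|D(l,y)|\le m_0$.

Finally, $K\le c^2\lambda^c$ implies $w+\log(36cK)=O(c\log(c\lambda))$. Together with Lemma 5.4, this bounds $m_0$ as claimed. ∎

### A.6. Proof of Theorem 4.5

**The class.** Let $B_j=\{j,j+1\}$ for $j<c$, and let $B_c=\{c\}$. The family $\mathcal A=\{B_j:j\text{ odd}\}$ partitions $[c]$. The family $\mathcal B=\{B_j:j\text{ even}\}$ partitions $\{2,\dots,c\}$.

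Let $\mathcal X=[d]\times\mathbb N\times\mathbb N$, viewed as $d$ copies of an infinite collection of infinite groups. A hypothesis selects one *special* group in each copy. It takes arbitrary values in $\mathcal B$ on the special groups and arbitrary values in $\mathcal A$ elsewhere.

A set $U$ has at most one partition into blocks $B_j$: the block containing $\min U$ must be $B_{\min U}$, and induction applies to the remainder. Thus no instance is twin-shattered.

Every overlap pair of blocks has one member in $\mathcal A$ and one in $\mathcal B$. Two instances in the same group cannot take values on different sides. Two instances in different groups of one copy cannot both take values in $\mathcal B$. An overlap-shattered sequence therefore has at most one instance per copy. One instance from each copy is shattered using $\{B_1,B_2\}$, so the completion dimension is $d$. By Theorem 4.2,
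$$M_\lambda(\mathcal H,n)\ge\min\{n,d\}/4. \tag{8}$$

For the main bound, let the annotator report $j+1$ from $B_j$ with probability $\lambda/(1+\lambda)$ whenever $j<c$.

**Lemma A.1.** *There are distributions on $\mathcal A$ and on $\mathcal B$ whose induced annotation laws $p$ and $p'$ satisfy $\mathrm{KL}(p'\|p)\le150/K$.*

*Proof.* Set $r=\min\{\lfloor c/2\rfloor,\lceil1/\log\lambda\rceil\}$, where the second entry is infinite if $\lambda=1$. Then $\lambda^{r-1}\le e$. Put $t_j=\min\{j,r\}^2$ for $0\le j\le c$, and define
$$(\alpha_j,\beta_j)=\begin{cases}\lambda^{j-1}(t_j,\,t_{j-1})&j\text{ odd},\\ \lambda^{j-1}(t_{j-1},\,t_j)&j\text{ even}.\end{cases}$$
Let $Z=\sum_j\alpha_j$, $Z'=\sum_j\beta_j$, $p=\alpha/Z$ and $p'=\beta/Z'$.

We have $p_{j+1}=\lambda p_j$ for odd $j<c$, $p'_{j+1}=\lambda p'_j$ for even $j<c$, and $p_1'=0$. Thus drawing $Y\in\mathcal A$ with probability $p(Y)$ gives annotation law $p$. Likewise, drawing $Y\in\mathcal B$ with probability $p'(Y)$ gives annotation law $p'$.

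Using $Z'\log(Z'/Z)\ge Z'-Z$ and then $\log z\le z-1$, we obtain
$$Z'\,\mathrm{KL}(p'\|p)\le\sum_j\Big(\beta_j\log\frac{\beta_j}{\alpha_j}-\beta_j+\alpha_j\Big)\le\sum_j\frac{(\alpha_j-\beta_j)^2}{\alpha_j}\le9er .$$
For the last step, the first term equals $1$, the terms with $2\le j\le r$ are at most $e(2j-1)^2/(j-1)^2\le9e$, and the remaining terms vanish.

Let $S=\sum_{t=0}^{c-1}\lambda^t$. Since $r\le c/2$, we have $Z'\ge r^2\sum_{j=r+1}^c\lambda^{j-1}\ge r^2S/2$. Also,
$$K\le S\sum_{m=1}^c\lambda^{m-c}\le S\min\{c,\,1+1/\log\lambda\}\le3rS .$$
Hence $Z'\ge rK/6$, and $\mathrm{KL}(p'\|p)\le54e/K\le150/K$. ∎

**Hiding the special groups.** Take integers $G\ge16$ and $s\ge1$ with
$$dGs\le n,\qquad s\le K\log G/600 .$$
In each copy, use $G$ groups with $s$ distinct instances per group. Choose the special group $J$ uniformly among them, independently across copies. Given these choices, draw all label sets independently from the distributions in Lemma A.1.

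Compare the annotations in one copy with the reference law under which they are all i.i.d. from $p$. This bounds the mutual information between that copy's $J$ and the data by $s\,\mathrm{KL}(p'\|p)\le(\log G)/4$. By Fano's inequality, every estimate of $J$ is wrong with probability at least
$$1-\frac14-\frac{\log2}{\log G}\ge\frac12 .$$
If the generator makes fewer than $s/2$ errors in the copy, then $J$ is the only group in which more than half of the pseudo-labels belong to $\mathcal B$. Each copy therefore contributes at least $s/4$ expected errors, and
$$M_\lambda(\mathcal H,n)\ge ds/4. \tag{9}$$

**Choosing the parameters.** If $n<d$, then (8) proves the theorem. Otherwise put
$$N=\lfloor n/d\rfloor,\qquad G=\max\{16,\lfloor\sqrt{N/K}\rfloor\},\qquad\sigma=\min\{N/G,\ K\log G/600\}.$$
Use (8) when $\sigma<1$, and use (9) with $s=\lfloor\sigma\rfloor$ otherwise. In both cases, $M_\lambda(\mathcal H,n)\ge d\sigma/8$.

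If $G=16$, then $N<289K$, so $d\sigma=\Omega(n)$. If $G>16$, then $G^2\le N/K<(G+1)^2$, so
$$\sigma=K\log G/600=\Omega\big(K\log(e+n/(Kd))\big).$$
All implied constants are absolute, which completes the proof. ∎
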